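# Entropic Regularization Caps the Capacity of Sinkhorn Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the logarithm of the number of point clouds that a Sinkhorn associative memory can separate with a given margin. Patterns lie in the unit ball of $\mathbb R^d$, the margin $\Delta\in(0,1)$ is fixed, the regularization $\varepsilon$ is small, and $\varepsilon d$ is large. We prove that additional atoms stop helping at the critical size $M_*=e^{(1-\Delta)/\varepsilon}/Z$, where $Z$ is the spherical average of $e^{x_1/\varepsilon}$. For patterns with at most $M$ atoms and arbitrary weights, the log-capacity has order $\varepsilon d\,m\log(eM_*/m)$, where $m=\min\{M,M_*\}$. In particular, no choice of supports, weights or number of atoms stores more than $\exp(C\varepsilon d\,e^{(1-\Delta)/\varepsilon})$ patterns. Random point clouds attain the optimal order, with disjoint Sinkhorn basins of explicit radius. When $\varepsilon d$ is a large constant, the two bounds give the exact doubly exponential growth rate in $d$.

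## 1 Introduction

An associative memory stores patterns as wells of an energy and recalls them by descent. Its capacity is the number of wells that can be kept apart. Successive versions of the model of Hopfield (1982) raised the capacity from linear in the dimension to polynomial (Krotov and Hopfield, 2016) and then exponential (Demircigil et al., 2017; Ramsauer et al., 2021). Lucibello and Mézard (2024) computed exponential rates for random vector patterns.

Recent models store probability measures. Tankala and Balasubramanian (2025) treat Gaussian measures. Mustafi and Mukherjee (2026) treat weighted point clouds $X_1,\dots,X_N$, using the debiased Sinkhorn divergence $S_\varepsilon$ and the energy

$$
E(\xi)=-\frac1\beta\log\sum_{i=1}^N e^{-\beta S_\varepsilon(\xi,X_i)}.
$$

Their retrieval theory rests on a margin $\Delta$ between the divergence to the correct pattern and the divergences to all others. Their Theorem 1 provides this margin for about $e^{\gamma^2d/4}$ patterns with $M$ atoms, where $\gamma<1$, under the condition $\varepsilon\log M<\Delta/8$. The proof distinguishes patterns by their means alone. Since a cloud has $Md$ coordinates, one might hope to increase the capacity indefinitely by adding atoms.

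In this paper we show that the regularization prevents this, and we locate the ceiling. The closest earlier estimates concern sample complexity. Rigollet and Stromme (2022) obtain dimension-free rates for entropic transport with constants $e^{O(1/\varepsilon)}$, and Stromme (2023) controls entropic densities through masses of small balls. Such estimates suggest a ceiling of the form $\log N\le d\,e^{C/\varepsilon}$, but do not identify $C$. We find both the exponent and the order of the prefactor. The outline of the upper bound, which is to describe each measure by a short sample and count descriptions, comes from the converse of Han and Verdú (1993) for the identification codes of Ahlswede and Dueck (1989).

- **An upper bound for arbitrary patterns.** We bound the capacity uniformly over all weights and supports. The description of a pattern records only $O(\varepsilon M_*)$ points, even when the pattern has $M_*$ or more atoms.
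- **A matching random construction.** Clouds on the sphere attain the bound for every $M$. We establish their margin throughout a Sinkhorn basin, against queries with any finite number of atoms.
- **The critical number of atoms.** Together these results give the transition at $M_*$, the capacity on both sides of it, and an exact growth rate when $\varepsilon$ is proportional to $1/d$.

## 2 Setting and notations

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\omega$ be the uniform probability measure on its boundary. Write $\mathcal P_M$ for the probability measures on $\mathbb B$ with at most $M$ atoms, and $\mathcal P_\infty=\bigcup_M\mathcal P_M$. The 1-Wasserstein distance is $W_1$. With $c(x,y)=\frac12\|x-y\|^2$, put

$$
\operatorname{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\varepsilon\operatorname{KL}(\pi\,\|\,\mu\otimes\nu),
$$

$$
S_\varepsilon(\mu,\nu)=\operatorname{OT}_\varepsilon(\mu,\nu)-\tfrac12\operatorname{OT}_\varepsilon(\mu,\mu)-\tfrac12\operatorname{OT}_\varepsilon(\nu,\nu).
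$$

For a ball of radius $R$, replace $\varepsilon$, $\Delta$ and the basin radius $r$ below by their ratios to $R^2$.

The basin of $X_i$ is $B_i(r)=\{\xi\in\mathcal P_\infty:S_\varepsilon(\xi,X_i)\le r\}$. Following Mustafi and Mukherjee (2026, Assumption 1), we say that the patterns have *margin separation* if

$$
S_\varepsilon(\xi,X_j)-S_\varepsilon(\xi,X_i)\ge\Delta\qquad\text{for all }i\ne j\text{ and }\xi\in B_i(r).\tag{1}
$$

This makes the basins disjoint. It also gives $0\le S_\varepsilon(\xi,X_i)-E(\xi)\le\beta^{-1}Ne^{-\beta\Delta}$ on $B_i(r)$. Taking $\xi=X_i$ in (1) yields

$$
S_\varepsilon(X_i,X_j)\ge\Delta\qquad\text{for all }i\ne j.\tag{2}
$$

For $M\in\mathbb N\cup\{\infty\}$, the *capacity* $N^*(M)$ is the largest number of patterns in $\mathcal P_M$ satisfying (2). Our upper bound uses only (2), while our construction achieves (1).

Define

$$
Z=\int e^{x_1/\varepsilon}\,d\omega(x),\qquad M_*=\frac{e^{(1-\Delta)/\varepsilon}}{Z},\qquad b=\frac1{\varepsilon^2d}.
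$$

Then $1\le Z\le e^{b/2}$, by (7) below.

**Assumption 1 (Small regularization and high dimension).** *The margin $\Delta\in(0,1)$ is fixed, $\varepsilon\le1/C_0$ and $\varepsilon d\ge C_0$, where $C_0$ is a sufficiently large constant depending only on $\Delta$.*

Under this assumption,

$$
\tfrac12(1-\Delta)\le\varepsilon\log M_*\le1-\Delta.\tag{3}
$$

The constant $C$ and the constants implicit in $\asymp$ depend only on $\Delta$. They are large, and we have not optimized them.

## 3 Theoretical Guarantees

The proofs of the following statements are in Appendix C. The first applies to every pattern set, and hence to any class with additional constraints on weights or atom separation.

**Theorem 1 (Upper bound on storage capacity).** *Let Assumption 1 hold, let $M\in\mathbb N\cup\{\infty\}$, and put $m=\min\{M,M_*\}$. Then*

$$
\log N^*(M)\le C\,\varepsilon d\,m\log\frac{eM_*}{m}.
$$

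The proof splits each pattern into its heaviest small clusters and a diffuse remainder. If the clusters carry enough mass, two patterns with the same clusters are already too close. Otherwise the remainders are very diffuse. Their self-transport costs are then so large that debiasing removes the margin.

The next theorem shows that the bound is attained.

**Theorem 2 (High probability separation of random point clouds).** *Let Assumption 1 hold. Fix an integer $1\le m\le e^{-17}M_*$ and $p_0\in(0,1)$, and define*

$$
t=\varepsilon\log\frac{M_*}{m},\qquad
N=\left\lfloor\sqrt{p_0}\,\exp\!\left(\frac{1-\Delta}{512}\,dmt\right)\right\rfloor,\qquad
r=\frac{\Delta^2t^4}{4096}.
$$

*Generate $X_1,\dots,X_N$ by the algorithm of Appendix B. Each has $m$ equally weighted atoms at mutual distances greater than $1$. With probability at least $1-p_0$, the patterns satisfy (1).*

Since $\sqrt{S_\varepsilon}$ fails the triangle inequality (Lavenant et al., 2024), passing from (2) to (1) needs a separate argument. We obtain one by slightly shrinking the stored pattern. For fixed $t$, the radius $r$ is independent of $d$ and $\varepsilon$. Basins of constant radius therefore cost an arbitrarily small amount in the coefficient $1-\Delta$ of $1/\varepsilon$.

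**Theorem 3 (Sharp capacity and saturation).** *Let Assumption 1 hold.*

1. *For every $M\in\mathbb N\cup\{\infty\}$,*
$$
\log N^*(M)\asymp
\begin{cases}
\varepsilon d\,M\log(eM_*/M),&M\le M_*,\\
\varepsilon d\,M_*,&M\ge M_*.
\end{cases}
$$
2. *If $d\ge\varepsilon^{-2}$, then $\log N^*(\infty)\asymp\varepsilon d\,e^{(1-\Delta)/\varepsilon}$.*
3. *If $\varepsilon=\tau/d$ with $\tau\ge C_0$ fixed, and $z_\tau=\frac12(\sqrt{\tau^2+4}-\tau)$, then*
$$
\lim_{d\to\infty}\frac{\log\log N^*(\infty)}d=\frac{1-\Delta-z_\tau}{\tau}-\frac12\log(1-z_\tau^2).
$$

Below the threshold, the log-capacity per coordinate of a pattern has order $\varepsilon+\varepsilon\log(M_*/M)$. It decreases linearly in $\varepsilon\log M$ and has order only $\varepsilon$ at the threshold. All further atoms together improve the log-capacity by at most a constant factor.

Some lower bound on $d$ is necessary. If $d$ is fixed and $\varepsilon\to0$, then $M_*\to0$, while two antipodal Dirac masses remain separated.

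## 4 Conclusion

The exponential capacity of Mustafi and Mukherjee can be raised to $\exp(\Theta(\varepsilon dM_*))$ and no further. To benefit from more than $M_*$ atoms, one must reduce the regularization or the margin. Like their capacity theorem, our results concern separation of basins. We make no claim about convergence of the retrieval iteration. The leading constant in Theorem 3(1) and the full range of $\tau$ in Theorem 3(3) remain open.

# Appendix

## A Entropic potentials in inner product form

All measures other than $\omega$ are finitely supported. For $\pi\in\Pi(\mu,\nu)$, let $\rho_\pi=d\pi/d(\mu\otimes\nu)$, and define its cost and gain by

$$
\mathcal C(\pi)=\int(c+\varepsilon\log\rho_\pi)\,d\pi,\qquad
\mathcal G(\pi)=\int(\langle x,y\rangle-\varepsilon\log\rho_\pi)\,d\pi.
$$

Their sum is $\frac12\int\|x\|^2d(\mu+\nu)$. With $I(\mu,\nu)=\max_\pi\mathcal G(\pi)$, we therefore have

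$$
S_\varepsilon(\mu,\nu)=\tfrac12\big[I(\mu,\mu)-I(\mu,\nu)\big]+\tfrac12\big[I(\nu,\nu)-I(\mu,\nu)\big].\tag{4}
$$

We use three facts from Feydy et al. (2019). First, $S_\varepsilon\ge0$ (Theorem 1). Second, $\mu\mapsto\operatorname{OT}_\varepsilon(\mu,\mu)$ is concave (Proposition 4). Third, entropic duality holds (Section 2.1). In our notation it reads

$$
I(\mu,\nu)=\min_\psi\left\{\int\psi\,d\mu+\int T_\mu\psi\,d\nu\right\},\qquad
T_\mu\psi(y)=\varepsilon\log\int e^{(\langle x,y\rangle-\psi(x))/\varepsilon}d\mu(x),\tag{5}
$$

with a minimizer of the form $\psi=T_\nu\phi$.

The gradient of any such transform is an average of points of $\mathbb B$, so the transform is 1-Lipschitz. After subtracting $\psi(0)$, we may thus take a minimizer with $|\psi|\le1$ on $\mathbb B$. It also follows that $I$ is 1-Lipschitz for $W_1$ in each argument. By (4),

$$
S_\varepsilon(\mu,\nu)\le W_1(\mu,\nu),\qquad
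|S_\varepsilon(\mu,\nu)-S_\varepsilon(\mu,\nu')|\le2W_1(\nu,\nu').\tag{6}
$$

Let $\mathcal F_k$ be the class of functions on $\mathbb B$ of the form

$$
f(y)=\varepsilon\log\frac1k\sum_{j=1}^ke^{(\langle v_j,y\rangle+a_j)/\varepsilon},\qquad v_j\in\mathbb B,\ |a_j|\le1.
$$

These functions are 1-Lipschitz and take values in $[-2,2]$. Put $\|\mu-\nu\|_k=\sup_{f\in\mathcal F_k}|\int f\,d(\mu-\nu)|$.

Finally, the odd moments of $x_1$ under $\omega$ vanish, and

$$
\int x_1^{j+2}d\omega=\frac{j+1}{d+j}\int x_1^j\,d\omega,\qquad\text{so that}\qquad
\int e^{\lambda x_1}d\omega\le e^{\lambda^2/(2d)}.\tag{7}
$$

## B Sampling algorithm for separated point clouds

Let $m$ and $t$ be as in Theorem 2, and put $J=\lfloor(1-\Delta)\varepsilon d/16\rfloor$. Assumption 1 gives $J\ge2$, and hence $J\ge(1-\Delta)\varepsilon d/32$. Generate each pattern independently as follows.

1. **Draw the atoms.** Sample $y_1,\dots,y_m$ independently from $\omega$. Set $X=\frac1m\sum_j\delta_{y_j}$ and $V_X(x)=\frac1m\sum_je^{\langle x,y_j\rangle/\varepsilon}$.
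2. **Test the cloud.** Accept $X$ if
$$
\int V_X^J\,d\omega\le\big(8Ze^{t/(4\varepsilon)}\big)^J,\qquad
\frac1{m^2}\sum_{j\ne j'}e^{\langle y_j,y_{j'}\rangle/\varepsilon}\le4Z,\qquad
\langle y_j,y_{j'}\rangle<\tfrac12\ \ (j\ne j').\tag{8}
$$
Otherwise return to Step 1.

Lemma 4 shows that each draw is accepted with probability at least $1/2$.

## C Proof of main theoretical results

### C.1 Proof of Theorem 1

Throughout this subsection, put

$$
\eta=\frac\Delta{12},\qquad
\ell=\frac14\min\{\eta^2,1-\Delta\},\qquad
L_0=M_*e^{-\ell/\varepsilon},\qquad
k=\lceil2L_0\varepsilon^{-4}\rceil.
$$

By (3) and Assumption 1, $L_0\ge e^{\ell/\varepsilon}$ and $k\le e^{1/\varepsilon}$. An *$\eta$-ball* means a closed ball of radius $\eta$ centered in $\mathbb B$.

*Proof.* Let $\Lambda=\log(eM_*/m)\ge1$. We assign a label to every $\mu\in\mathcal P_M$, so that two measures with the same label have divergence less than $\Delta$. The number of labels then bounds $N^*(M)$.

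Suppose first that $m<M_*e^{-\ell/(2\varepsilon)}$. Then $m=M$ and $\varepsilon\Lambda\ge\ell/2$. Label $\mu$ by its approximation from Lemma 7. Equal labels give $S_\varepsilon\le4\eta<\Delta$ by (6), and the logarithm of the number of labels is at most $CdM\le C\varepsilon dm\Lambda$.

From now on assume $m\ge M_*e^{-\ell/(2\varepsilon)}$. Set

$$
A=121,\qquad K=4(A+1)e^{2A}/\Delta,\qquad n=\lceil K\varepsilon\Lambda m\rceil.
$$

**Step 1: Removing the heaviest clusters.** Starting from $\mu$, repeat the following operation $n$ times: choose an $\eta$-ball with the largest remaining mass, and remove that mass. Let $p>0$ be the total mass removed. Write

$$
\mu=p\mu_1+(1-p)\mu_2,
$$

where $\mu_1$ and $\mu_2$ are the normalized removed and remaining parts. If $p=1$, take $\mu_2=\delta_0$.

The measure $\mu_1$ is within $W_1$-distance $\eta$ of $\mathcal P_n$. The removed masses are nonincreasing, so every $\eta$-ball has remaining mass at most $p/n$.

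If $p<1$ and $M<\infty$, each operation removed at least one atom. At most $M-n$ atoms remain, each of mass at most $p/n$. Thus $1-p\le(M-n)p/n$, that is,

$$
p\ge n/M.\tag{9}
$$

**Step 2: Counting labels.** The label of $\mu$ has three parts:

- the number $\bar p=\min\{1,\varepsilon\lceil p/\varepsilon\rceil\}$;
- a measure from Lemma 7 within $W_1$-distance $3\eta$ of $\mu_1$;
- a measure from Lemma 8 within $\|\cdot\|_k$-distance $43\varepsilon$ of $\mu_2$.

The logarithm of the number of labels is at most

$$
\log(2/\varepsilon)+d\lceil n/\eta\rceil\log(3/\eta)+4kd\varepsilon^{-6}.
$$

Our lower bound on $m$ gives $m\ge e^{\ell/\varepsilon}$ and $k\le3m\varepsilon^{-4}e^{-\ell/(2\varepsilon)}$. For small $\varepsilon$, the first and third terms are therefore at most $\varepsilon dm$, and $n\le2K\varepsilon\Lambda m$. The total is at most $C\varepsilon dm\Lambda$.

**Step 3: Comparing measures with the same label.** Let $\mu$ and $\nu$ have the same label. Replacing each mixing proportion by $\bar p$ moves each measure by at most $2\varepsilon$ in $W_1$. By (6), this changes their divergence by at most $8\varepsilon$. Also by (6), $S_\varepsilon(\mu_1,\nu_1)\le6\eta=\Delta/2$.

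If $\bar p<1$, Lemma 1 applies to $\mu_2,\nu_2$ with $w=\bar p/(n(1-\bar p))$, and $\|\mu_2-\nu_2\|_k\le86\varepsilon$. Combine these bounds using Lemma 6 and $(1-\bar p)\log\frac1{1-\bar p}\le1$. The errors sum to at most $(8+25+86+1+1)\varepsilon=A\varepsilon$, so

$$
S_\varepsilon(\mu,\nu)\le\Delta-\frac{\bar p\Delta}2+(1-\bar p)\max\left\{-\ell,\ \varepsilon\log\frac{M_*\bar p}n\right\}+A\varepsilon.\tag{10}
$$

This also holds when $\bar p=1$.

If $\bar p=1$ or the maximum equals $-\ell$, the right side of (10) is at most $\Delta-\ell+A\varepsilon<\Delta$. Otherwise put $\chi=\bar p/(\varepsilon\Lambda)$. Since $M_*/m=e^{\Lambda-1}$, we obtain

$$
\frac{S_\varepsilon(\mu,\nu)-\Delta}\varepsilon\le-\frac{\chi\Lambda\Delta}2+(1-\bar p)\left(\Lambda-1+\log\frac\chi K\right)+A.\tag{11}
$$

Suppose $\chi\ge Ke^{-2A}$. Then $\chi\Delta/4\ge A+1$, and $\log(\chi/K)\le\chi/K\le\chi\Lambda\Delta/4$. The right side of (11) is at most $-(A+1)\Lambda+\Lambda-1+A<0$.

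Suppose instead that $\chi<Ke^{-2A}$. If $M<M_*$, then (9) would give $\chi\ge K$. Hence $m=M_*$ and $\Lambda=1$. For small $\varepsilon$ we have $\bar p\le K\varepsilon\le1/2$. The middle term of (11) is then less than $-A$, and the right side is again negative.

In every case $S_\varepsilon(\mu,\nu)<\Delta$. ∎

#### C.1.1 Auxiliary results for proving Theorem 1

Write $H=1-\varepsilon\log Z=\Delta+\varepsilon\log M_*$. Assumption 1 is in force.

**Lemma 1 (Sinkhorn divergence between diffuse measures).** *If $\mu,\nu\in\mathcal P_\infty$ both give mass at most $w$ to every $\eta$-ball, then*

$$
S_\varepsilon(\mu,\nu)\le\Delta+\max\{-\ell,\varepsilon\log(M_*w)\}+25\varepsilon+\|\mu-\nu\|_k.
$$

*Proof.* Put $D=\Delta+\max\{-\ell,\varepsilon\log(M_*w)\}>0$. Let $\pi$ be the optimal self-coupling of $\mu$. It is symmetric by uniqueness. Define

$$
\mathcal R=\{\rho_\pi>L_0\},\qquad q=\pi(\mathcal R).
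$$

We bound the cost of $\pi$ on $\mathcal R$ from below, and then replace this part of $\pi$.

On pairs in $\mathcal R$ at distance greater than $\eta$,

$$
c+\varepsilon\log\rho_\pi\ge\eta^2/2+\varepsilon\log L_0\ge H-\Delta+\ell\ge H-D.
$$

The other pairs in $\mathcal R$ have $\mu\otimes\mu$-mass at most $w$. If their $\pi$-mass is $q'$, the log-sum inequality bounds their cost from below by

$$
\varepsilon q'\log(q'/w)\ge q'(H-D)-\varepsilon/e.
$$

Consequently,

$$
\int_{\mathcal R}(c+\varepsilon\log\rho_\pi)\,d\pi\ge q(H-D)-\varepsilon/e.\tag{12}
$$

Suppose $q>0$. By symmetry, both marginals of $\pi|_{\mathcal R}$ equal $q\sigma$ for a probability measure $\sigma\le\mu/q$. Let $\pi_\sigma$ be the self-coupling from Lemma 2, with density $\rho_\sigma$, and set

$$
\pi'=\pi|_{\mathcal R^c}+q\pi_\sigma\in\Pi(\mu,\mu).
$$

The densities $\rho_1,\rho_2$ of the two summands relative to $\mu\otimes\mu$ satisfy $\rho_1\le L_0$ and $\rho_2\le\rho_\sigma/q$. By convexity,

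$$
(\rho_1+\rho_2)\log(\rho_1+\rho_2)\le\rho_1\log\rho_1+\rho_2\log\rho_2+(\rho_1+\rho_2)\log2.
$$

Together with Lemma 2 and (12), this gives

$$
\mathcal C(\pi')\le\int_{\mathcal R^c}(c+\varepsilon\log\rho_\pi)\,d\pi+q\,\mathcal C(\pi_\sigma)+\varepsilon q\log\frac1q+\varepsilon\log2
\le\mathcal C(\pi)+D+3\varepsilon.
$$

Put $L=2L_0/\varepsilon^2$. Wherever $\rho_{\pi'}>L$, we have $\rho_2>L_0/\varepsilon^2\ge\rho_1$. Therefore

$$
\pi'(\rho_{\pi'}>L)\le2q\,\pi_\sigma(\rho_\sigma>qL_0/\varepsilon^2)\le4\varepsilon.
$$

The last inequality is immediate if $q\le\varepsilon$. Otherwise it follows from Lemma 2 and $L_0\ge e^{\ell/\varepsilon}$. When $q=0$, the choice $\pi'=\pi$ satisfies the same cost and tail bounds.

Thus $\mathcal G(\pi')\ge I(\mu,\mu)-D-3\varepsilon$. Since $L/k\le\varepsilon^2$, Lemma 3 yields

$$
I(\mu,\mu)-I(\mu,\nu)\le D+25\varepsilon+\|\mu-\nu\|_k.
$$

Exchange $\mu$ and $\nu$, and apply (4). ∎

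The next lemma is the source of the factor $Z$ in the upper bound. Its use of a positive semidefinite polynomial minorant follows the linear programming method for energies on spheres (see Cohn and Kumar, 2007).

**Lemma 2 (Self-coupling with controlled cost and density).** *Every $\sigma\in\mathcal P_\infty$ has a self-coupling $\pi_\sigma$, with density $\rho_\sigma$, such that*

$$
\mathcal C(\pi_\sigma)\le H+\varepsilon\log2,\qquad
\pi_\sigma\big(\rho_\sigma>e^{\ell/\varepsilon}/\varepsilon\big)\le2\varepsilon.
$$

*Proof.* Let $\pi_\sigma$ be the optimal entropic self-coupling for the symmetric cost $-\min\{\langle x,y\rangle,\ell\}$. Its Gibbs form and symmetry give a positive function $u$ with

$$
\rho_\sigma(x,y)=u(x)u(y)\kappa(x,y),\qquad\kappa(x,y)=e^{\min\{\langle x,y\rangle,\ell\}/\varepsilon}.
$$

Let $j_0$ be the least odd integer at least $2b$, and put $P(z)=\sum_{j\le j_0}z^j/j!$. Because $j_0$ is odd, Taylor's theorem gives $P(z)\le e^z$ on $\mathbb R$. Moreover, $j_0\le2b+2\le4/(C_0\varepsilon)$. For $|z|\le1/\varepsilon$ and $C_0\ge8\ell^{-1}\log(2/\ell)$, it follows that

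$$
P(z)\le(2/\ell)^{j_0}e^{\ell/(2\varepsilon)}\le e^{\ell/\varepsilon}.
$$

Hence $P(\langle x,y\rangle/\varepsilon)\le\kappa(x,y)$ on $\mathbb B^2$.

Each kernel $\langle x,y\rangle^j=\langle x^{\otimes j},y^{\otimes j}\rangle$ is positive semidefinite. So is the bilinear form

$$
[\alpha,\alpha']=\iint P(\langle x,y\rangle/\varepsilon)\,d\alpha(x)\,d\alpha'(y),
$$

and its constant term gives $[\alpha,\alpha]\ge\alpha(\mathbb B)^2$.

*Density.* For $U=\{u^2>1/\varepsilon\}$,

$$
\sigma(U)\ge\pi_\sigma(U\times U)\ge[u\mathbf1_U\sigma,u\mathbf1_U\sigma]\ge\sigma(U)^2/\varepsilon.
$$

Thus $\sigma(U)\le\varepsilon$. If neither $x$ nor $y$ lies in $U$, then $\rho_\sigma(x,y)\le e^{\ell/\varepsilon}/\varepsilon$. This proves the tail bound.

*Cost.* Put $\gamma_j=(j!\,\varepsilon^j)^{-1}\int x_1^j\,d\omega\ge0$ and $Q(z)=\sum_{j\le j_0}\gamma_jz^j$. By (7), $\gamma_1=0$ and $(j+2)\gamma_{j+2}\le b\gamma_j$. Since $Z=\sum_j\gamma_j$, we get $\sum_jj\gamma_j\le bZ$, and so

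$$
Q(1)\ge Z(1-b/j_0)\ge Z/2.
$$

The same recursion gives $Q'(z)\le bzQ(z)\le zQ(z)/\varepsilon$ for $z\ge0$. Hence $Q(z)\ge Q(1)e^{(z^2-1)/(2\varepsilon)}$ on $[0,1]$.

Now $[u\sigma,u\sigma]\le\pi_\sigma(\mathbb B^2)=1$ and $[\omega,\omega]=Q(1)$. The Cauchy–Schwarz inequality gives

$$
\sqrt{Q(1)}\ge[u\sigma,\omega]=\int u(x)Q(\|x\|)\,d\sigma
\ge Q(1)e^{-1/(2\varepsilon)}\int u(x)e^{\|x\|^2/(2\varepsilon)}d\sigma.
$$

Finally, $\varepsilon\log\kappa\le\langle x,y\rangle$ and Jensen's inequality imply

$$
\mathcal C(\pi_\sigma)\le2\varepsilon\int\log\big(u(x)e^{\|x\|^2/(2\varepsilon)}\big)\,d\sigma
\le1-\varepsilon\log Q(1)\le H+\varepsilon\log2.\qquad∎
$$

**Lemma 3 (Transfer of gain from a self-coupling).** *For $\mu,\nu\in\mathcal P_\infty$, $\pi\in\Pi(\mu,\mu)$ and $L\ge1$,*

$$
I(\mu,\nu)\ge\mathcal G(\pi)-5\pi(\rho_\pi>L)-2\sqrt{L/k}-\|\mu-\nu\|_k.
$$

*Proof.* Choose a minimizer $\psi$ in (5) with $|\psi|\le1$, and write $g_y(x)=\langle x,y\rangle-\psi(x)\in[-2,2]$. For independent samples $x_1,\dots,x_k$ from $\mu$, define

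$$
f(y)=\varepsilon\log\frac1k\sum_je^{g_y(x_j)/\varepsilon}.
$$

Then $f\in\mathcal F_k$, and $\mathbb Ef\le T_\mu\psi$ by Jensen's inequality. Therefore

$$
I(\mu,\nu)\ge\int\psi\,d\mu+\int\mathbb Ef\,d\mu-\|\mu-\nu\|_k.\tag{13}
$$

Fix an atom $y$ of $\mu$, and write $\rho=\rho_\pi(\cdot,y)$. Put

$$
\zeta_j=\rho(x_j)\mathbf1_{\{\rho(x_j)\le L\}},\qquad
\bar\zeta=\frac1k\sum_j\zeta_j,\qquad
\vartheta=\int_{\{\rho>L\}}\rho\,d\mu.
$$

Since $\int\rho\,d\mu=1$, we have $\mathbb E\bar\zeta=1-\vartheta$ and $\operatorname{Var}\bar\zeta\le L/k$. Hence $\mathbb E|1-\bar\zeta|\le\vartheta+\sqrt{L/k}$.

Apply the inequality $\zeta\log(a/\zeta)\le a-\zeta$ to $\zeta_j$ and $a_j=e^{(g_y(x_j)-f(y))/\varepsilon}$. The $a_j$ average to $1$, so

$$
\bar\zeta f(y)\ge\frac1k\sum_j\zeta_j\big(g_y(x_j)-\varepsilon\log\zeta_j\big)-\varepsilon(1-\bar\zeta).
$$

We also have $f(y)\ge\bar\zeta f(y)-2|1-\bar\zeta|$, and $g_y-\varepsilon\log\rho\le2$ on $\{\rho>L\}$. Taking expectations gives

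$$
\mathbb Ef(y)\ge\int(g_y-\varepsilon\log\rho)\rho\,d\mu-(4+\varepsilon)\vartheta-2\sqrt{L/k}.
$$

Integrate in $y$ against $\mu$. The first term becomes $\mathcal G(\pi)-\int\psi\,d\mu$, and $\vartheta$ becomes $\pi(\rho_\pi>L)$. Substitution in (13) finishes the proof. ∎

### C.2 Proof of Theorem 2

*Proof.* The separation of the atoms is the third condition in (8).

Fix an accepted cloud $X$, and let $X'=\frac1m\sum_j\delta_{y_j'}$ be an independent draw before testing. Taking $\psi=0$ in (5) gives

$$
I(X,X')\le\frac\varepsilon m\sum_j\log V_X(y_j').
$$

By independence and (8), $\mathbb Ee^{JmI(X,X')/\varepsilon}\le(8Ze^{t/(4\varepsilon)})^{Jm}$. Since $t/\varepsilon\ge17>8\log8$, Markov's inequality yields

$$
\mathbb P\big(I(X,X')>\varepsilon\log Z+t/2\big)\le\big(8e^{-t/(4\varepsilon)}\big)^{Jm}\le e^{-Jmt/(8\varepsilon)}\le e^{-(1-\Delta)dmt/256}.
$$

By Lemma 4, conditioning on acceptance of $X'$ at most doubles this probability. A union bound over at most $N^2/2$ pairs shows that, with probability at least $1-p_0$, all pairs satisfy $I(X_i,X_j)\le\varepsilon\log Z+t/2$.

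The diagonal coupling gives $I(X_i,X_i)\ge1-\varepsilon\log m$. On the event above, (4) therefore implies

$$
S_\varepsilon(X_i,X_j)\ge1-\varepsilon\log(mZ)-t/2=\Delta+t/2.
$$

The function $\xi\mapsto S_\varepsilon(\xi,X_j)-S_\varepsilon(\xi,X_i)$ equals $I(\xi,X_i)-I(\xi,X_j)$ plus a constant, so it is 2-Lipschitz for $W_1$. Its value at $X_i$ is at least $\Delta+t/2$. By Lemma 5, every $\xi\in B_i(r)$ has $W_1(\xi,X_i)\le t/4$. This proves (1). ∎

#### C.2.1 Auxiliary results for proving Theorem 2

The following computation is a version of the integer moment calculation for the random energy model (Derrida, 1981).

**Lemma 4 (Acceptance probability).** *A draw satisfies (8) with probability at least $1/2$.*

*Proof.* Fix a unit vector $x$. The variables $Y_j=e^{\langle x,y_j\rangle/\varepsilon}$ are independent, and

$$
\mathbb EY_j^a\le Z^ae^{ba(a-1)}\qquad\text{for all integers }a\ge0.
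$$

This is an equality for $a=0,1$. For $a\ge2$ it follows from (7), $Z\ge1$ and $a^2/2\le a(a-1)$.

Draw $J$ independent uniform indices from $\{1,\dots,m\}$, and let $n_j$ count the occurrences of $j$. Expanding the power gives

$$
\mathbb EV_X(x)^J\le Z^J\,\mathbb E\exp\Big(b\sum_jn_j(n_j-1)\Big).
$$

Reveal the indices one at a time. If the current counts are $n_j'$, the next index multiplies the exponential by a factor with conditional mean

$$
1+\frac1m\sum_j\big(e^{2bn_j'}-1\big)\le1+\frac{e^{2bJ}}m\le1+\frac{M_*^{1/4}}m\le2e^{t/(4\varepsilon)}.
$$

Here we used superadditivity of $z\mapsto e^z-1$ on $[0,\infty)$, and then (3).

It follows that $\mathbb E\int V_X^J\,d\omega\le(2Ze^{t/(4\varepsilon)})^J$. The first condition in (8) thus fails with probability at most $4^{-J}\le1/16$. The second fails with probability at most $1/4$, because its left side has mean at most $Z$. By (7), the third fails with probability at most $m^2e^{-d/8}\le e^{2/\varepsilon-d/8}\le1/8$. ∎

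**Lemma 5 (Sinkhorn basins lie in Wasserstein balls).** *If $X$ is accepted, $\xi\in\mathcal P_\infty$ and $S_\varepsilon(\xi,X)\le r$, then $W_1(\xi,X)\le t/4$.*

*Proof.* Put $h=\Delta t^2/32$, so that $r=h^2/4$. Let $\widetilde X$ be the image of $X$ under $y\mapsto(1-h)y$, and put $\lambda=(1-h)^2$. Since $t<1$, we have $1-\Delta/2\le\lambda\le1$.

Use (5) with $\psi=0$, followed by Jensen's inequality. Bounding the off-diagonal terms by Hölder's inequality and (8), we get

$$
I(\widetilde X,\widetilde X)\le\varepsilon\log\iint e^{\lambda\langle x,y\rangle/\varepsilon}dX\,dX
\le\varepsilon\log\left(\frac{e^{\lambda/\varepsilon}}m+4Z\right)
\le\lambda-\varepsilon\log m+\varepsilon e^{-\Delta/(2\varepsilon)}.
$$

The last step uses $4Zm\le e^{(1-\Delta)/\varepsilon}$. Since $t\ge17\varepsilon$, the final term is at most $h^2/2$ for small $\varepsilon$. Together with $I(X,X)\ge1-\varepsilon\log m$, this gives

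$$
I(\widetilde X,\widetilde X)-I(X,X)\le-2h+\tfrac32h^2.
$$

Let $\pi$ be optimal for $I(\xi,X)$, and put $\theta=\int\langle x,y\rangle\,d\pi$. Shrinking the second coordinate of $\pi$ shows that $I(\xi,\widetilde X)\ge I(\xi,X)-h\theta$. By (4) and nonnegativity of the divergence,

$$
0\le S_\varepsilon(\xi,\widetilde X)\le r-h+\tfrac34h^2+h\theta=h^2-h(1-\theta).
$$

Hence $1-\theta\le h$, and

$$
W_1(\xi,X)^2\le\int\|x-y\|^2d\pi\le2(1-\theta)\le2h\le t^2/16.\qquad∎
$$

### C.3 Proof of Theorem 3

*Proof.* The upper bound in part 1 is Theorem 1. For the lower bound, let $m=\min\{M,M_*\}$ and $m'=\min\{M,\lfloor e^{-17}M_*\rfloor\}$. By (3), $m'\ge1$. Moreover,

$$
e^{-18}m\le m'\le m,\qquad
\log\frac{M_*}{m'}\ge\max\left\{17,\log\frac{M_*}m\right\}\ge\frac12\log\frac{eM_*}m.
$$

Apply Theorem 2 with $m'$ atoms and $p_0=1/4$. It gives $N^*(M)\ge\lfloor e^Y/2\rfloor$, where

$$
Y=\frac{1-\Delta}{512}\,\varepsilon d\,m'\log\frac{M_*}{m'}.
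$$

Since $\varepsilon d\ge C_0$, we may assume $Y\ge3$. Then $\log N^*(M)\ge Y/2$, which proves part 1.

Part 2 follows because $1\le Z\le e^{1/2}$ when $d\ge\varepsilon^{-2}$.

For part 3, fix $\tau$. Part 1 gives

$$
\log\log N^*(\infty)=d(1-\Delta)/\tau-\log Z+O(1).
$$

Under $\omega$, the coordinate $x_1$ has density proportional to $(1-z^2)^{(d-3)/2}$, with a normalizing constant of order $\sqrt d$. By Laplace's method,

$$
\lim_{d\to\infty}\frac{\log Z}d=\max_{|z|<1}\left\{\frac z\tau+\frac12\log(1-z^2)\right\}.
$$

The maximizer solves $z^2+\tau z=1$, and so equals $z_\tau$. ∎

## D Auxiliary results

**Lemma 6 (Approximate joint convexity).** *Let $\mu=p_1\mu_1+p_2\mu_2$ and $\nu=p_1\nu_1+p_2\nu_2$ be convex combinations of measures in $\mathcal P_\infty$. Then*

$$
S_\varepsilon(\mu,\nu)\le p_1S_\varepsilon(\mu_1,\nu_1)+p_2S_\varepsilon(\mu_2,\nu_2)+\varepsilon\log2.
$$

*Proof.* Let $\pi_i$ be optimal for $(\mu_i,\nu_i)$, and put $\pi=\sum_ip_i\pi_i$. Since $\mu\otimes\nu\ge\sum_ip_i^2\,\mu_i\otimes\nu_i$, the log-sum inequality gives

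$$
\operatorname{KL}(\pi\,\|\,\mu\otimes\nu)\le\sum_ip_i\left[\operatorname{KL}(\pi_i\,\|\,\mu_i\otimes\nu_i)+\log\frac1{p_i}\right].
$$

Hence $\operatorname{OT}_\varepsilon(\mu,\nu)\le\sum_ip_i\operatorname{OT}_\varepsilon(\mu_i,\nu_i)+\varepsilon\log2$. Concavity of the two self-transport costs completes the proof. ∎

The next lemma is a standard covering argument (compare Bolley, Guillin and Villani, 2007).

**Lemma 7 (Covering measures with few atoms).** *For $0<\eta\le1$ and $n\in\mathbb N$, there is a set of at most $(3/\eta)^{d\lceil n/\eta\rceil}$ measures that approximates every member of $\mathcal P_n$ to within $2\eta$ in $W_1$.*

*Proof.* Fix an $\eta$-net of $\mathbb B$ with at most $(3/\eta)^d$ points, and put $n'=\lceil n/\eta\rceil$. Move each atom to the net, at cost at most $\eta$. Round each weight up or down to a multiple of $1/n'$, preserving the total. This moves mass at most $n/(2n')$ through distance at most $2$. The result is the empirical measure of $n'$ net points. ∎

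The last lemma uses the perceptron covering argument of Zhang (2002).

**Lemma 8 (Covering measures against log-sum-exp functions).** *If $\varepsilon\le1$ and $k\le e^{1/\varepsilon}$, there is a set of at most $\exp(4kd\varepsilon^{-6})$ measures that approximates every $\mu\in\mathcal P_\infty$ to within $43\varepsilon$ in $\|\cdot\|_k$.*

*Proof.* Put $s=\lceil k\varepsilon^{-5}\rceil$, so that $\log(2s+1)\le8/\varepsilon$. Fix $x_1,\dots,x_s\in\mathbb B$.

Given $v\in\mathbb B$, start from $v'=0$. Whenever $|\langle v-v',x_i\rangle|>\varepsilon$ for some $i$, add $\pm\varepsilon x_i$ to $v'$, using the sign of this inner product. Each update reduces $\|v-v'\|^2$ by more than $\varepsilon^2$. The process therefore stops within $\varepsilon^{-2}$ updates, and has at most $(2s+1)^{\varepsilon^{-2}}$ possible outputs.

Apply this to each slope $v_j$ of a function in $\mathcal F_k$, and round each intercept to an $\varepsilon$-net of $[-1,1]$. Every affine function changes by at most $2\varepsilon$ at the points $x_i$, and so does their log-sum-exp. We obtain a uniform $2\varepsilon$-cover of $\mathcal F_k$ on these points. Its entries are bounded by $4$, and its log-cardinality is at most

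$$
k\big[\varepsilon^{-2}\log(2s+1)+\log(3/\varepsilon)\big]\le10k\varepsilon^{-3}.
$$

Now sample the $x_i$ independently from $\mu$, and let $\widehat\mu$ be their empirical measure. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$
\mathbb E\|\widehat\mu-\mu\|_k\le2\left(2\varepsilon+4\sqrt{\frac{2(10k\varepsilon^{-3}+\log2)}s}\right)\le42\varepsilon.
$$

Choose a sample satisfying this bound, and move its points to a fixed $\varepsilon$-net of $\mathbb B$. Since the functions in $\mathcal F_k$ are 1-Lipschitz, this adds at most $\varepsilon$. The number of possible results is at most $(3/\varepsilon)^{ds}\le\exp(4kd\varepsilon^{-6})$. ∎
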